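# An Infinite-Long Prefix Is Worth $\epsilon^{-4/3}$ Virtual Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A long context can be shortened by keeping some of its key-value pairs or by synthesizing new ones. Selection is well understood: for bounded queries in high dimension, error $\epsilon$ costs $\Theta(\epsilon^{-2})$ tokens. In this paper, we determine the cost of synthesis. For every fixed query radius, a prefix of any length and any dimension can be replaced by $O(\epsilon^{-4/3})$ virtual tokens of equal weight, simultaneously for all queries and all subsequent inputs. The exponent is optimal, even against arbitrary keys, values and attention biases. More precisely, when the dimension $d$ is at least a fixed positive power of $1/\epsilon$, the optimal length is $\Theta(\min\{\sqrt d/\epsilon,\ \epsilon^{-4/3}\})$, with no logarithmic gap. The obstruction is the positivity of softmax weights, since signed weights reduce the length to $\Theta(1/\epsilon)$. We also show that every Gaussian kernel density estimate, in any dimension, is uniformly approximated by $\widetilde O(\epsilon^{-4/3})$ positively weighted kernels, and that this exponent is tight.

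## 1 Introduction

Large Language Models (LLMs) are often run with a long fixed prefix, such as a document or a list of examples. Every later token attends to the keys and values of this prefix, so time and memory grow with its length. One remedy is *selection*, which keeps a subset of the tokens. Another is *synthesis*, which replaces the prefix by a few virtual tokens, as in prefix tuning [LL21] and recent cache compaction methods [E+25, OSP+26].

The worst-case theory of token counts concerns selection. For queries of bounded norm, $O(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$ selected tokens preserve attention to error $\epsilon$, and $\epsilon^{-2}$ is necessary in high dimension [LAK26, Coh26]. Experiments indicate that learned keys do better than selected keys [OSP+26]. This leads to the question:

> *How many virtual tokens are needed to replace an arbitrarily long prefix?*

We start from the idea behind the NTK-Attention of Liang, Shi, Song and Yang [LSSY24]. A prefix of any length acts on attention only through sums of polynomial features of its tokens. They train those sums directly, whereas we look for the shortest list of tokens with nearly the same sums. Their analysis of long prefixes also suggests how to find it: small movements of many tokens change the sums almost linearly. We use such movements to cancel the main error of selection.

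Our contributions are as follows.

- We prove that $O(\epsilon^{-4/3})$ virtual tokens suffice in every dimension; see Section 4. A randomized polynomial-time algorithm attains this up to logarithmic factors.
- We prove the matching lower bound $\Omega(\min\{\sqrt d/\epsilon,\epsilon^{-4/3}\})$, with no restriction on the norm or precision of the virtual tokens; see Section 3.1.
- We separate the three models in Table 1, and transfer both bounds to Gaussian kernel density estimates; see Sections 3.2 and 3.3.

| Keys | Weights | Optimal length |
|---|---|---|
| selected | positive | $\Theta(\epsilon^{-2})$, cf. [PT20, Coh26] |
| **synthesized** | **positive** | $\Theta(\epsilon^{-4/3})$, Theorem 3.1 |
| synthesized | signed | $\Theta(\epsilon^{-1})$, Proposition 3.2 |

*Table 1: Worst-case length for a fixed query radius and unrestricted dimension.*

### 1.1 Related Work

**Prefix Learning and Compaction.** NTK-Attention [LSSY24] builds on the polynomial method of [AS23]. Attention Matching [ZFGK26] fits biases and values so that a compact cache reproduces both the attention output and the attention mass. Our definition is a worst-case form of that requirement. Haverbeck et al. [HAP+26] study compression with error averaged over queries.

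**Coresets for Attention and Kernels.** Phillips and Tai [PT20] gave kernel density coresets of size $O(\sqrt{d\log(1/\epsilon)}/\epsilon)$, and the lower bound $\Omega(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$ for subsets. Karnin and Liberty [KL19] balanced all tensor powers at once. For centered keys and query radius $\rho$, Liberty, Andoni and Kleiner [LAK26] obtained attention coresets of size $\sqrt d\,e^{\rho+o(\rho)}/\epsilon$. Cohen [Coh26] sharpened this bound and made it algorithmic. Chen et al. [CFI+26] combine discrepancy with the polynomial method to bound streaming space under a per-query guarantee. To our knowledge, no dimension-free bound below $\epsilon^{-2}$ was known for positively weighted tokens that serve all queries.

**Discrepancy Theory.** We use the partial coloring theorem of Reis and Rothvoss [RR23], iterated as in their sparsifiers [RR20]. We also use the extension by Kyng, Luh and Song [KLS20] of the Marcus–Spielman–Srivastava theorem. Our lower bound uses a nuclear-norm variant of Valiant's matrix rigidity [Val77]. The new ingredients are the shift that follows each coloring and a hard instance on which shifts cannot help.

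## 2 Preliminary: Prefix Compaction

**Attention with a Prefix.** A *prefix* is a finite list $\mathcal P=\{(w_i,k_i,v_i)\}$ of weights $w_i>0$, keys $k_i\in\mathbb R^d$ and values $v_i\in\mathbb R^d$. A weight is the same as a bias $\log w_i$ on the logit. A list is *standard* if $w_i=1$ and $\|k_i\|,\|v_i\|\le1$ for all $i$. Define
$$\mathsf{Den}_{\mathcal P}(q):=\sum_i w_ie^{\langle q,k_i\rangle},\qquad \mathsf{Num}_{\mathcal P}(q):=\sum_i w_ie^{\langle q,k_i\rangle}v_i .$$
If the prefix is followed by input tokens $\mathcal X$, the head outputs
$$\mathsf{Attn}(q,\mathcal P,\mathcal X):=\frac{\mathsf{Num}_{\mathcal P}(q)+\mathsf{Num}_{\mathcal X}(q)}{\mathsf{Den}_{\mathcal P}(q)+\mathsf{Den}_{\mathcal X}(q)}.$$

**Definition 2.1 (Substitute).** A prefix $\mathcal P'$ is an *$(\epsilon,\rho)$-substitute* for $\mathcal P$ if
$$\|\mathsf{Attn}(q,\mathcal P',\mathcal X)-\mathsf{Attn}(q,\mathcal P,\mathcal X)\|\le\epsilon$$
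for all $\|q\|\le\rho$ and every standard, possibly empty, list $\mathcal X$. Let $m^*(\epsilon,\rho,d)$ be the least $m$ such that every standard prefix in dimension $d$ has a substitute with at most $m$ tokens.

Taking $\mathcal X$ empty gives the guarantee of [LAK26, Coh26].

**Feature Sums.** Expanding the exponential gives
$$\mathsf{Den}_{\mathcal P}(q)=\sum_{j\ge0}\frac1{j!}\Big\langle\sum_iw_ik_i^{\otimes j},q^{\otimes j}\Big\rangle,$$
and similarly for $\mathsf{Num}_{\mathcal P}$. These are the untruncated versions of the parameters $k$ and $Z$ of [LSSY24]. It therefore suffices to approximate the moment tensors $M_j(\mu):=\int x^{\otimes j}\,\mathrm d\mu$ of the token distribution $\mu$.

## 3 The Optimal Length of a Virtual Prefix

Section 3.1 states the main result. Section 3.2 compares it with the neighboring models, and Section 3.3 treats kernel density estimates.

### 3.1 Main Result: Matching Upper and Lower Bounds

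**Theorem 3.1 (Main result, combining Theorems D.2 and E.5).** *Fix $\rho,\gamma>0$. For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-\gamma}$,*
$$m^*(\epsilon,\rho,d)=\Theta_{\rho,\gamma}\big(\min\{\sqrt d/\epsilon,\ \epsilon^{-4/3}\}\big).$$
*The upper bound holds for every $d$.*

*Proof sketch.* Section 4 describes the upper bound. For the lower bound, each key encodes an edge of a random bipartite graph, and stores each endpoint both whole and digit by digit. The consistency constraints are sums of squares, so a positively weighted substitute must nearly satisfy them. Each virtual token then accounts for at most one edge. A short substitute would make the adjacency matrix close to a sparse matrix in nuclear norm, which fails for a random graph. ∎

**Discussion.** There is a transition at $d=\epsilon^{-2/3}$. Below it, within the range of the theorem, synthesis saves at most a constant factor over weighted selection in the worst case. Above it, the length of a virtual prefix stops growing with $d$.

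### 3.2 Selection and Signed Weights

**Proposition 3.2 (Proved in Appendix F).** *Fix $\rho>0$ and let $d$ be unrestricted.*

- *Part 1. If the substitute must use original keys, with any positive weights and any values, the optimal length is $\Theta_\rho(\epsilon^{-2})$.*
- *Part 2. If keys and values are free and weights may be negative, the optimal length is $\Theta_\rho(\epsilon^{-1})$.*

Part 1 follows from known arguments and is included for comparison.

### 3.3 Gaussian Kernel Density Estimates

Write $\mathsf K_\mu(q):=\int e^{-\|q-x\|^2/2}\,\mathrm d\mu(x)$.

**Theorem 3.3 (Proved in Appendix G).** *Let $\epsilon\in(0,0.1)$.*

- *Part 1. For every probability measure $\mu$ on $\mathbb R^d$, some positive measure $\nu$ with $\epsilon^{-4/3}\log^{O(1)}(1/\epsilon)$ atoms satisfies $\|\mathsf K_\mu-\mathsf K_\nu\|_\infty\le\epsilon$. If $\mu$ lies in a ball of radius $R$, then $O_R(\epsilon^{-4/3})$ atoms suffice.*
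- *Part 2. For small $\epsilon$ and $d\ge\epsilon^{-\gamma}$, some $\mu$ on the unit sphere requires $\Omega_\gamma(\min\{\sqrt d/\epsilon,\epsilon^{-4/3}\})$ atoms.*

## 4 Select-and-Shift: Compacting an Infinite-Long Prefix

### 4.1 Derivation: Cancelling the Linear Error

This subsection is motivation only. Suppose we halve $n$ tokens using signs $s_i$. Write $x_i=y_i+z_i$, where $y_i$ is the projection onto the top $r$ principal directions. In degree $j$ and direction $u$, the error is
$$\sum_is_i\langle u,y_i\rangle^j+j\sum_is_i\langle u,z_i\rangle\langle u,y_i\rangle^{j-1}+(\text{terms at least quadratic in }z_i).$$
Discrepancy theory makes the first term $O(\sqrt r)$ and the last $O(\sqrt{n/r})$. The middle term can be as large as $\sqrt n$, and it is responsible for the cost $\epsilon^{-2}$ of selection.

A small shift of $z_i$ produces a term of the same linear form. We can therefore cancel the middle term on the leading eigenspace of the kernel matrix of the $y_i$, leaving $O(\sqrt{n/r})$. The choice $r=\sqrt n$ gives total error $n^{1/4}$, which is $n^{-3/4}$ after normalization.

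### 4.2 Algorithm

We use the feature map $\phi(x):=\bigoplus_{j\ge0}x^{\otimes j}/(j+2)$. Appendix D iterates the following round.

> **Algorithm 1: One round of Select-and-Shift**
>
> **Input:** points $x_1,\dots,x_n$ in the unit ball, weights $w_i$, step sizes $0<t_i\le\min\{1,w_i\}$.
>
> 1. Let $\lambda:=\sqrt n$. Let $U$ be spanned by the eigenvectors of $\sum_it_ix_ix_i^\top$ with eigenvalue above $\lambda$.
> 2. Write $x_i=y_i+z_i$ with $y_i\in U$ and $z_i\perp U$. Let $Z$ and $\Phi$ have rows $\sqrt{t_i}\,z_i$ and $\sqrt{t_i}\,\phi(y_i)$.
> 3. Let $\Pi$ project onto the eigenvectors of $\Phi\Phi^\top$ with eigenvalue above $\lambda$.
> 4. *Select:* take a good coloring $s\in[-1,1]^n$ (Definition C.1) and set $w_i':=w_i+t_is_i$.
> 5. *Shift:* let $\Xi:=-\Pi\operatorname{diag}(s)Z$, with rows $\Xi_i$, and set $x_i':=x_i+\sqrt{t_i}\,\Xi_i/w_i$.
>
> **Output:** points $x_i'$ with weights $w_i'\ge0$.

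### 4.3 Error Bound

**Theorem 4.1 (Informal version of Theorem D.1).** *For every probability measure $\mu$ on the unit ball, there are $m$ points whose uniform measure $\nu$ satisfies, in injective norm and for all $j$ at once,*
$$\|M_j(\nu)-M_j(\mu)\|\le C(j+1)^4(1+o(1))^j\,m^{-3/4}.$$

The new points are linear combinations of the old ones. Hence, if keys and values come from prefix embeddings through frozen matrices $W_K$ and $W_V$, so do the virtual tokens.

## 5 Conclusion

We determined, up to constant factors, how many virtual tokens replace an arbitrarily long prefix at a fixed query radius. Shifting the selected tokens slightly lowers the dimension-free cost from $\epsilon^{-2}$ to $\epsilon^{-4/3}$. Positivity of the attention weights prevents any further improvement.

# Appendix

**Roadmap.** Appendix A discusses limitations, and Appendix B lists the cited tools. Appendix C analyzes one round, and Appendix D derives the upper bounds. Appendix E proves the lower bound. Appendices F and G prove Proposition 3.2 and Theorem 3.3.

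## A Further Discussions

**Limitations.** Our bounds concern one head and count tokens rather than bits. They are tight in $\epsilon$ and $d$ for fixed $\rho$, but we do not determine the dependence on $\rho$. As in earlier uniform bounds, that dependence is exponential, and the radii measured in [Coh26] are too large for such bounds to give practical savings.

The lower bound uses the fact that input tokens may follow the prefix. If $\mathcal X$ is always empty, our upper bound still applies, but we do not know whether it is optimal.

## B Preliminary of Analysis

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tensor it is the injective norm $\max_{\|u_l\|\le1}|\langle T,u_1\otimes\dots\otimes u_j\rangle|$. For symmetric $T$ this equals $\max_{\|u\|\le1}|\langle T,u^{\otimes j}\rangle|$ [Ban38]. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\gamma_n$ for the standard Gaussian measure. Measures are finitely supported, except for the input of Theorem 3.3. The constant $C$ may change between lines and is absolute unless stated otherwise.

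Let $h_j(u)$ be $(j+2)u^{\otimes j}$, placed in the $j$-th summand of the feature space. For $\|x\|,\|u\|\le1$,
$$\langle\phi(x),h_j(u)\rangle=\langle u,x\rangle^j,\qquad\|\phi(x)\|\le1,\qquad\|h_j(u)\|\le j+2 .$$
A matrix with $n$ rows in a Hilbert space is regarded as a finite matrix on the span of its rows.

### B.1 Discrepancy

**Lemma B.1 ([KLS20], for Bernoulli variables).** For vectors $a_1,\dots,a_n$ and $p\in[0,1]^n$, some $e\in\{0,1\}^n$ satisfies
$$\Big\|\sum_i(p_i-e_i)a_ia_i^\top\Big\|\le2\Big\|\sum_i\|a_i\|^2a_ia_i^\top\Big\|^{1/2}.$$

**Lemma B.2 ([RR23, Theorem 6]).** For each $\alpha>0$ there is $C_\alpha$ with the following property. If $K\subseteq\mathbb R^n$ is symmetric and convex and $\gamma_n(K)\ge e^{-\alpha n}$, then some $s\in C_\alpha K\cap[-1,1]^n$ has at least $n/2$ entries in $\{\pm1\}$.

**Lemma B.3 ([BDGL18], with Talagrand's comparison inequality [Ver18, Sections 8.5–8.6]).** Given $a_1,\dots,a_n$ in a Euclidean unit ball, the Gram–Schmidt walk samples $s\in\{\pm1\}^n$ in polynomial time. For each seminorm $F$ and each $\theta\ge1$, with probability at least $1-2e^{-\theta^2}$, we have $F(\sum_is_ia_i)\le C\theta\,\mathbb E F(g)$, where $g$ is standard Gaussian.

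### B.2 Probability and Matrices

**Lemma B.4.** The following hold.

- Part 1 [Roy14]. $\gamma_n(K_1\cap K_2)\ge\gamma_n(K_1)\gamma_n(K_2)$ for symmetric convex $K_1,K_2$.
- Part 2 (Sudakov–Fernique [Ver18]). If centered Gaussian processes satisfy $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- Part 3 [Tro15]. For symmetric $n\times n$ matrices $A_i$ and independent standard Gaussians $g_i$, $\mathbb E\|\sum g_iA_i\|\le(2\|\sum A_i^2\|\log2n)^{1/2}$.
- Part 4 [Tal95]. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $\theta$ with probability at most $4e^{-\theta^2/4}$.
- Part 5 [Ver18]. An $L\times L$ matrix with independent centered entries in $[-1,1]$ has expected norm $O(\sqrt L)$.
- Part 6. For square $M$, $\|M\|_*\le2\max_{\sigma,\tau\in\{\pm1\}^L}\sigma^\top M\tau$. This is Grothendieck's inequality [Ver18] applied to $\sum_{i,j} M_{ij}\langle e_i,Oe_j\rangle$ with $O$ orthogonal.

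## C Analysis of One Round

We use the notation of Algorithm 1.

### C.1 Definitions

**Definition C.1 (Good coloring).** Let $\beta_i:=2\int_0^1(1-\tau)\phi(y_i+\tau z_i)\,\mathrm d\tau$, so that $\|\beta_i\|\le1$. Let $B$ have rows $\sqrt{t_i}\,z_i\otimes\beta_i$, and let $D:=\operatorname{diag}(t_i/w_i)$. Define
$$W:=\big[\,Z,\ \ (I-\Pi)\Phi,\ \ B,\ \ \lambda^{1/2}\Pi,\ \ \lambda^{-1/2}D\Phi\,\big],$$
$$\mathsf{top}(s):=\sum_{j\ge0}(j+1)^{-4}\Big\|\sum_it_is_iy_i^{\otimes j}\Big\|.$$
For $\Gamma\ge1$, a vector $s\in[-1,1]^n$ is *$\Gamma$-good* if at least $n/2$ of its entries are $\pm1$ and
$$\mathsf{top}(s)\le\Gamma\sqrt\lambda,\qquad\|W^\top\operatorname{diag}(s)W\|\le\Gamma\sqrt\lambda .$$
If $s$ is $\Gamma$-good, so is $-s$.

**Lemma C.2.** *We have:*

- *Part 1. $\dim U\le\lambda$, and $\lambda\Pi_{ii}\le t_i$ for all $i$.*
- *Part 2. Each of the five blocks of $W$ has rows of norm at most $1$ and operator norm at most $\sqrt\lambda$.*
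- *Part 3. The rows of $W$ satisfy $\|\sum_i\|W_i\|^2W_iW_i^\top\|\le25\lambda$.*

*Proof.* **Proof of Part 1.** The trace of $\sum t_ix_ix_i^\top$ is at most $n=\lambda^2$, which bounds $\dim U$. The second claim follows from $\lambda\Pi\preceq\Phi\Phi^\top$.

**Proof of Part 2.** For $Z$, use the definition of $U$. The Gram matrix of the rows of $(I-\Pi)\Phi$ is dominated by both $\Phi\Phi^\top$ and $\lambda I$. For $B$, let $G$ be the Gram matrix of the $\beta_i$. The Schur product theorem gives
$$BB^\top=(ZZ^\top)\circ G\preceq(\lambda I)\circ G\preceq\lambda I.$$
For the fourth block, use Part 1. For the fifth, use $0\preceq D\preceq I$ and $\|\Phi\|^2\le n=\lambda^2$.

**Proof of Part 3.** By Part 2, $\|W_i\|^2\le5$ and $\|W\|^2\le5\lambda$. ∎

### C.2 Existence of Good Colorings

**Lemma C.3.** *Suppose that:*

- *$U$ is any subspace of dimension $r$, the $y_i$ lie in its unit ball, and $t_i\in(0,1]$.*
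- *$A$ has rows $t_i\phi(y_i)$.*
- *$F(f):=\sum_{j\ge0}(j+1)^{-4}\max_{u\in U,\|u\|\le1}|\langle f,h_j(u)\rangle|$, so that $\mathsf{top}(s)=F(A^\top s)$.*

*Then:*

- *Part 1. $\mathbb EF(f)\le2+2\sqrt r$ for every centered Gaussian $f$ with covariance at most $I$.*
- *Part 2. $\gamma_n(\{s:\mathsf{top}(s)\le4+4\sqrt r\})\ge2^{-n/2-1}$.*

*Proof.* **Proof of Part 1.** The term $j=0$ has mean at most $2$. For $j\ge1$, the map $h_j$ is $j(j+2)$-Lipschitz on the unit ball and vanishes at $0$. Compare $\langle f,h_j(u)\rangle$ with $j(j+2)\langle g,u\rangle$, where $g$ is standard Gaussian on $U$. Part 2 of Lemma B.4 gives
$$\mathbb E\max_u|\langle f,h_j(u)\rangle|\le2(j+1)^2\sqrt r.$$
Now use $\sum_{j\ge1}(j+1)^{-2}<1$.

**Proof of Part 2.** Draw $s\sim\mathcal N(0,(I+AA^\top)^{-1})$. Then $A^\top s$ has covariance at most $I$. By Part 1 and Markov's inequality, $s$ lies in the set with probability at least $1/2$. The density of $s$ relative to $\gamma_n$ is at most $\det(I+AA^\top)^{1/2}$, which is at most $2^{n/2}$ by Hadamard's inequality. ∎

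**Lemma C.4.** *We have:*

- *Part 1. A $\Gamma$-good coloring exists for an absolute constant $\Gamma$.*
- *Part 2. For $\theta\ge1$, the Gram–Schmidt walk finds one with $\Gamma=C\theta\sqrt{\log2n}$, with probability at least $1-4e^{-\theta^2}$.*

*Proof.* **Proof of Part 1.** Let
$$K:=\{s\in[-1,1]^n:\|W^\top\operatorname{diag}(s)W\|\le10\sqrt\lambda\}.$$
We use the covering argument of [LSV86]. By Lemma B.1 and Part 3 of Lemma C.2, the translates $e+K$ with $e\in\{0,1\}^n$ cover $[0,1]^n$. Hence $K$ has volume at least $2^{-n}$, and $\gamma_n(K)\ge2^{-n}(2\pi e)^{-n/2}$.

Intersect $K$ with the set in Lemma C.3, where $r\le\lambda$. By Part 1 of Lemma B.4, the intersection has measure $e^{-O(n)}$. Lemma B.2 gives the coloring.

**Proof of Part 2.** Apply Lemma B.3 to the vectors $(A_i,e_i)/\sqrt2$, whose signed sum is $(A^\top s,s)/\sqrt2$. By Lemma C.3, the seminorm $F$ of the first component has Gaussian mean $O(\sqrt\lambda)$. By Part 3 of Lemma B.4, the seminorm $\|W^\top\operatorname{diag}(\cdot)W\|$ of the second has Gaussian mean $O(\sqrt{\lambda\log2n})$. ∎

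### C.3 Error Decomposition

**Lemma C.5.** *Suppose that Algorithm 1 uses a $\Gamma$-good coloring, and let $\delta:=\Gamma n^{-1/4}$. Then:*

- *Part 1. $\|x_i'-x_i\|\le\delta$, and $x_i'\in\operatorname{span}\{x_1,\dots,x_n\}$.*
- *Part 2. For all $j\ge0$,*
$$\Big\|\sum_iw_i'\,x_i'^{\otimes j}-\sum_iw_i\,x_i^{\otimes j}\Big\|\le C\Gamma^2(j+1)^4(1+\delta)^jn^{1/4}.$$

*Proof.* Let $S:=\operatorname{diag}(s)$. Reading off four blocks of $W^\top SW$ gives
$$\|Z^\top S(I-\Pi)\Phi\|,\ \ \|Z^\top SB\|,\ \ \|\Pi SD\Phi\|\ \le\ \Gamma\sqrt\lambda,\qquad\|\Xi\|\le\Gamma.\tag{1}$$

**Proof of Part 1.** Since $\Xi=\Pi\Xi$, we have $\|\Xi_i\|\le\sqrt{\Pi_{ii}}\,\|\Xi\|\le\Gamma\sqrt{t_i/\lambda}$. Thus $\|x_i'-x_i\|\le(t_i/w_i)\delta\le\delta$. Each $\Xi_i$ is a combination of the $z_l$, and these lie in the span of the $x_l$.

**Proof of Part 2.** The case $j=0$ follows from the bound on $\mathsf{top}(s)$. Let $j\ge1$, fix $\|u\|\le1$, and put
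$$a_i:=\langle u,y_i\rangle,\qquad b_i:=\langle u,z_i\rangle,\qquad c_i:=\langle u,x_i'-x_i\rangle .$$
The error in direction $u$ is $T_1+\dots+T_5$, where
$$\begin{aligned}
T_1&:=\sum_it_is_ia_i^j,\qquad T_2:=j\sum_it_is_ib_ia_i^{j-1},\qquad T_3:=j\sum_iw_i'c_ia_i^{j-1},\\
T_4&:=\sum_it_is_i\big((a_i+b_i)^j-a_i^j-jb_ia_i^{j-1}\big),\\
T_5&:=\sum_iw_i'\big((a_i+b_i+c_i)^j-(a_i+b_i)^j-jc_ia_i^{j-1}\big).
\end{aligned}$$
Both $T_4$ and $T_5$ vanish when $j=1$.

**Bounding $T_1$.** By Definition C.1, $|T_1|\le(j+1)^4\Gamma\sqrt\lambda$.

**Bounding $T_2+T_3$.** We have
$$\begin{aligned}
T_2+T_3&=j\,u^\top\big(Z^\top S\Phi+\Xi^\top(I+SD)\Phi\big)h_{j-1}(u)\\
&=j\,u^\top\big(Z^\top S(I-\Pi)\Phi+\Xi^\top\Pi SD\Phi\big)h_{j-1}(u).
\end{aligned}$$
The first step uses $w_i'c_i=(1+s_it_i/w_i)\sqrt{t_i}\,(\Xi u)_i$. The second uses $\Xi^\top=-Z^\top S\Pi=\Xi^\top\Pi$. By Eq. (1), $|T_2+T_3|\le2j(j+1)\Gamma^2\sqrt\lambda$.

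**Bounding $T_4$.** For $j\ge2$,
$$T_4=j(j-1)\sum_it_is_ib_i^2\int_0^1(1-\tau)(a_i+\tau b_i)^{j-2}\,\mathrm d\tau=\binom j2u^\top Z^\top SB\,\big(u\otimes h_{j-2}(u)\big).$$
The first step is Taylor's formula, and the second is the definition of $B$. By Eq. (1), $|T_4|\le j^3\Gamma\sqrt\lambda$.

**Bounding $T_5$.** For $j\ge2$,
$$\begin{aligned}
|T_5|&\le j^2(1+\delta)^j\sum_iw_i'|c_i|\,(|b_i|+|c_i|)\\
&\le2j^2(1+\delta)^j\big(\|\Xi u\|\,\|Zu\|+\|\Xi u\|^2\big)\\
&\le4j^2(1+\delta)^j\Gamma^2\sqrt\lambda .
\end{aligned}$$
The first step applies the mean value theorem twice on $[-1-\delta,1+\delta]$. The second uses $w_i'\le2w_i$, $w_i|c_ib_i|=|(\Xi u)_i(Zu)_i|$ and $w_ic_i^2\le(\Xi u)_i^2$. The last uses Eq. (1) and Lemma C.2.

Adding these bounds, with $\sqrt\lambda=n^{1/4}$, completes the proof. ∎

## D Upper Bounds

### D.1 Matching All Moments

Running times below are in real arithmetic, with eigendecompositions and the kernel $\langle\phi(x),\phi(x')\rangle=\sum_j\langle x,x'\rangle^j/(j+2)^2$ as primitives.

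**Theorem D.1 (Formal version of Theorem 4.1).** *Let $\mu$ be a probability measure on the unit ball of $\mathbb R^d$, and let $m\ge C$.*

- *Part 1. Let $R:=1+Cm^{-1/16}$. There are $m$ points in the span of $\operatorname{supp}\mu$, each within $R-1$ of $\operatorname{supp}\mu$, whose uniform measure $\nu$ satisfies*
$$\|M_j(\nu)-M_j(\mu)\|\le C(j+1)^4R^jm^{-3/4}\qquad\text{for all }j\ge0.$$
- *Part 2. A randomized polynomial-time algorithm achieves Part 1 with probability at least $0.9$, with $R-1$ multiplied by $\log m$ and the error multiplied by $\log^2m$.*
- *Part 3. If $m\ge C\sqrt d$, some positive measure on at most $3m$ points of $\operatorname{supp}\mu$ has error at most $C(j+1)^4\sqrt d/m$ for all $j\ge0$.*

*Proof.* **Proof of Part 1.** Scale $\mu$ to mass $m$, and split atoms so that all weights lie in $(0,1]$. Call an atom *live* if its weight lies in $(0,1)$. Let $a$ be the number of live atoms. We maintain that the total mass is at most $2m$.

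While $a>m^{1/4}$, take the $n:=\lceil a/2\rceil$ lightest live atoms. Their weights $w_i$ are at most $\kappa:=\min\{1,4m/a\}$. Let $R_0$ be the current bound on the norms, initially $1$. Run Algorithm 1 on the points $x_i/R_0$, with weights $w_i/\kappa$ and step sizes $t_i:=\min\{w_i,1-w_i\}/\kappa$, using a coloring from Lemma C.4. Undo both scalings, and replace $R_0$ by $R_0(1+\Gamma n^{-1/4})$.

All weights stay in $[0,1]$. An atom with $s_i=\pm1$ reaches weight $0$ or $1$ under at least one of $s$ and $-s$. Using the better sign removes at least $n/4$ live atoms, so $a$ falls to at most $7a/8$. Summing geometric series over the rounds gives
$$\sum n^{-1/4}=O(m^{-1/16}),\qquad\sum\kappa\,n^{1/4}=O(m^{1/4}).$$

By the first sum, the final radius is at most $R=1+O(\Gamma m^{-1/16})$, and every atom moves at most $R-1$ in total. By the second sum and Lemma C.5, the accumulated error in degree $j$ is always at most $C\Gamma^2(j+1)^4R^jm^{1/4}$. The case $j=0$ maintains the bound on the mass.

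At the end, discard the at most $m^{1/4}$ live atoms. There remain $m\pm O(\Gamma^2m^{1/4})$ atoms of weight $1$. Delete or duplicate atoms to obtain exactly $m$. These changes add $O(\Gamma^2m^{1/4}R^j)$ to the error. Finally, divide by $m$.

**Proof of Part 2.** First replace $\mu$ by $m^2$ independent samples. With probability at least $0.99$, this changes the mean of $\phi$ by at most $10/m$, and hence changes $M_j$ by at most $10(j+2)/m$. There are then $O(\log m)$ rounds. In each, use Part 2 of Lemma C.4 with $\theta=\sqrt{\log m}$, so that $\Gamma=O(\log m)$. These rounds fail with total probability $O(\log m/m)$. The walk and the projection $\Pi$ need only Gram matrices.

**Proof of Part 3.** Run the same iteration with $U=\mathbb R^d$ and no shifts, and stop when $a\le m$. Lemmas C.3 and B.2 give colorings with $\mathsf{top}(s)=O(\sqrt d)$. Now $\sum\kappa=O(1)$, so the error before division by $m$ is $O((j+1)^4\sqrt d)$. At most $m$ live atoms and $2m$ atoms of weight $1$ remain. ∎

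### D.2 From Moments to Attention

**Theorem D.2 (Upper bound in Theorem 3.1).** *Suppose that:*

- *$\mathcal P$ is a standard prefix of length $N$, $\rho>0$, and $\epsilon\in(0,1)$.*
- *$b:=\min_{\|q\|\le\rho}\mathsf{Den}_{\mathcal P}(q)/N$. Thus $b\in[e^{-\rho},1]$, and $b=1$ if the keys sum to zero.*
- *$\Lambda:=(1+\rho)^5e^\rho/(b\epsilon)$.*

*Then $\mathcal P$ has $(\epsilon,\rho)$-substitutes of each of the following kinds:*

- *Part 1. $O(\Lambda^{4/3})$ tokens of equal weight.*
- *Part 2. $O(\Lambda^{4/3}\log^{8/3}(2\Lambda))$ tokens of equal weight, found in randomized polynomial time.*
- *Part 3. $O(\sqrt d\,\Lambda)$ reweighted original tokens.*

*Proof.* Let $\Delta$ denote the value for $\mathcal P'$ minus the value for $\mathcal P$. We claim that it suffices to have
$$|\Delta\mathsf{Den}(q)|,\ \|\Delta\mathsf{Num}(q)\|\le Nb\epsilon/4\qquad\text{for all }\|q\|\le\rho.\tag{2}$$
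Indeed, $o:=\mathsf{Attn}(q,\mathcal P,\mathcal X)$ has norm at most $1$, so Eq. (2) gives
$$\|\mathsf{Attn}(q,\mathcal P',\mathcal X)-o\|=\frac{\|\Delta\mathsf{Num}-o\,\Delta\mathsf{Den}\|}{\mathsf{Den}_{\mathcal P'}+\mathsf{Den}_{\mathcal X}}\le\frac{Nb\epsilon/2}{3Nb/4}\le\epsilon .$$

Let $\tau:=1/(1+\rho)$ and $a:=\sqrt{1+\tau^2}$, so that $a\rho\le\rho+1$. Apply Theorem D.1 to the uniform measure on the points $(k_i,\tau v_i)/a\in\mathbb R^{2d}$. Read an atom $(k',\tau v')/a$ of mass $p$ as the token $(Np,k',v')$. Expanding the exponential gives
$$\frac{|\Delta\mathsf{Den}|}N\le\sum_j\frac{(\rho+1)^j}{j!}\|\Delta M_j\|,\qquad\frac{\|\Delta\mathsf{Num}\|}N\le\frac a\tau\sum_j\frac{(\rho+1)^j}{j!}\|\Delta M_{j+1}\|.$$
For $x\ge0$,
$$\sum_j(j+2)^4x^j/j!\le C(1+x)^4e^x.\tag{3}$$
In Parts 1 and 2 we take $m\ge e^\rho$, so $(\rho+1)(R-1)=O(1)$. In Part 3 the points do not move. Both errors are therefore at most $C(1+\rho)^5e^\rho$ times $m^{-3/4}$, $m^{-3/4}\log^2m$ and $\sqrt d/m$ in the three parts, respectively. The stated sizes give Eq. (2). ∎

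## E Lower Bound

We say that $\nu$ is *$(\eta,\varrho)$-close* to $\mu$ if $|\int e^{\langle q,x\rangle}\,\mathrm d(\nu-\mu)|\le\eta$ for all $\|q\|\le\varrho$.

### E.1 From Exponentials to Polynomials

Call a linear form $\langle u,x\rangle$ *admissible* if $\|u\|\le1$ and it takes at most two values on $\operatorname{supp}\mu$, both in $[-1,1]$. The next lemma needs no bound on the support of $\nu$.

**Lemma E.1.** *Suppose that:*

- *$\nu$ is a positive measure that is $(\eta,\varrho)$-close to $\mu$.*
- *$f$ is a product of $r\ge0$ admissible forms.*

*Then $|\int f\,\mathrm d(\nu-\mu)|\le C_{r,\varrho}\,\eta$.*

*Proof.* For $r=0$, take $q=0$. Otherwise, by polarization, it suffices to treat $f=\langle u,x\rangle^r$, where $\langle u,x\rangle$ is a signed average of the $r$ forms. Then $\|u\|\le1$, and $\langle u,x\rangle$ takes $b\le2^r$ values on $\operatorname{supp}\mu$, all in $[-1,1]$. Constants in this proof depend on $r$ and $\varrho$.

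Put $\alpha:=\varrho/(2b)$ and $\omega:=e^{\alpha\langle u,x\rangle}$. Then $f=g(\omega)$ for $g(\omega):=(\alpha^{-1}\log\omega)^r$. Let $\omega_1,\dots,\omega_b\in[e^{-\alpha},e^\alpha]$ be the values of $\omega$ on $\operatorname{supp}\mu$. Let $H$ be the polynomial of degree below $2b$ that matches $g$ and $g'$ at these nodes. Its Newton coefficients are divided differences, which are bounded by derivatives of $g$ on $[e^{-\alpha},e^\alpha]$. So the coefficients of $H$ are $O(1)$, however close the nodes are.

We claim that for all $\omega>0$,
$$|g(\omega)-H(\omega)|\le C\,Q(\omega),\qquad Q(\omega):=(1+\omega^{-1})\prod_{l=1}^b(\omega-\omega_l)^2 .$$
On $[e^{-\alpha}/2,2e^\alpha]$, this follows from the Hermite remainder formula. Above this interval, $Q\ge(\omega/2)^{2b}$ and $|g|+|H|=O(\omega^{2b})$. Below it, $Q=\Omega(1/\omega)$ and $|g|+|H|=O(1/\omega)$.

Both $H$ and $Q$ are combinations of $\omega^{-1},\dots,\omega^{2b}$ with bounded coefficients. Each such power is $e^{\langle q,x\rangle}$ with $\|q\|\le\varrho$. Since $g-H$ and $Q$ vanish on $\operatorname{supp}\mu$ and $\nu\ge0$,
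$$\Big|\int g\,\mathrm d(\nu-\mu)\Big|\le\Big|\int H\,\mathrm d(\nu-\mu)\Big|+C\int Q\,\mathrm d(\nu-\mu)=O(\eta).\qquad∎$$

### E.2 A Rigid Matrix

**Lemma E.2.** *There is an absolute $\delta>0$ such that, for all large $L$, some $A\in\{0,1\}^{L\times L}$ has no decomposition $A=S+G+R$ in which:*

- *$S$ has at most $\delta L^2$ nonzero entries,*
- *$\|G\|_1\le\delta^2L^2$, and*
- *$\|R\|_*\le\delta L^{3/2}$.*

*Proof.* At most $\delta L^2$ entries of $G$ exceed $\delta$ in absolute value. The other entries form a matrix of nuclear norm at most $\delta L^{3/2}$. For a set $I$ of positions, let $f_I(A)$ be the nuclear distance from $A$ to the matrices supported on $I$. It suffices to find $A$ with $f_I(A)>2\delta L^{3/2}$ whenever $|I|\le2\delta L^2$.

Let $\delta\le1/8$, fix $I$, and draw $A$ uniformly. Let $V$ have entries $2A_{ij}-1$ outside $I$ and $0$ on $I$. With probability at least $0.8$, we have both $\langle A,V\rangle\ge L^2/4$ and $\|V\|\le C\sqrt L$. This follows from Chebyshev's inequality and Part 5 of Lemma B.4. Since $f_I(A)\ge\langle A,V\rangle/\|V\|$, the median of $f_I$ is at least $c_0L^{3/2}$ for an absolute $c_0>0$.

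The function $f_I$ is convex and $\sqrt L$-Lipschitz in the Frobenius norm. By Part 4 of Lemma B.4,
$$\Pr[f_I(A)\le c_0L^{3/2}/2]\le4e^{-c_0^2L^2/16}.$$
There are at most $\exp(2\delta L^2\log(e/2\delta))$ sets $I$. For small enough $\delta\le c_0/4$, a union bound finishes the proof. ∎

### E.3 The Hard Instance

Fix integers $t\ge1$ and $\ell\ge\ell_0\ge1$, with $\ell$ large. Let $L:=\ell^2$, identify $[L]$ with $[\ell]^2$, and take $A$ from Lemma E.2. For each *label* $c\in[\ell_0]^t$ and each pair $(i,j)$ with $A_{ij}=1$, form the point
$$x=(z,z',y^1,\dots,y^{t+4}):=(e_i,\ e_j,\ e_{i_1},e_{i_2},e_{j_1},e_{j_2},\ e_{c_1},\dots,e_{c_t}).$$
Let $\mu$ be uniform on these $N\le\ell_0^tL^2$ points. They have norm $\sqrt{t+6}$ and dimension at most $(t+6)L$.

**Lemma E.3.** *There is $c_1=c_1(t,\varrho)>0$ with the following property. Suppose that:*

- *$\nu$ is a positive measure that is $(\eta,\varrho)$-close to $\mu$.*
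- *$\ell_0^t\,\ell^3\,\eta\le c_1$.*

*Then $\nu$ has at least $\delta\,\ell_0^t\,\ell^4$ atoms.*

*Proof.* Constants here depend on $t$ and $\varrho$. Every coordinate is admissible. So are $\langle\sigma,z\rangle/\sqrt L$ and $\langle\sigma,z'\rangle/\sqrt L$ for $\sigma\in\{\pm1\}^L$. All polynomials below have degree at most $6t+12$, and we apply Lemma E.1 to them term by term.

Let $\psi(s):=3s^2-2s^3$, acting entrywise on vectors. Define
$$Y:=\psi(y^1)\otimes\psi(y^2),\qquad Y':=\psi(y^3)\otimes\psi(y^4),\qquad\chi_c:=\prod_{b=1}^t\psi(y^{4+b}_{c_b}),$$
$$\pi:=\sum_{b=1}^{t+4}\Big[\sum_a(y^b_a)^2(1-y^b_a)^2+\Big(\sum_a\psi(y^b_a)-1\Big)^2\Big].$$
Fix $c$, and put $\nu_c:=\chi_c^2\nu$ and $\mu_c:=\chi_c^2\mu$. On $\operatorname{supp}\mu$ we have $\pi=0$, $Y=z$ and $Y'=z'$, and $\chi_c$ is the indicator of label $c$. In particular,
$$\int YY'^\top\mathrm d\mu_c=A/N.\tag{4}$$

Each of the polynomials
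$$f\in\{\pi,\ \ \|z-Y\|^2,\ \ \|z'-Y'\|^2,\ \ \|Y\|^2-1,\ \ \|Y'\|^2-1\}$$
vanishes on $\operatorname{supp}\mu$ and has coefficients of total absolute value $O(L)$. The same holds for $\chi_c^2f$. Hence
$$\Big|\int f\,\mathrm d\nu\Big|+\Big|\int f\,\mathrm d\nu_c\Big|=O(L\eta).\tag{5}$$

**Rounding the atoms.** If $\bar s\in\{0,1\}$ is nearest to $s\in\mathbb R$, then $|\psi(s)-\bar s|\le8s^2(1-s)^2$. For $s\le1/2$ this reduces to $3-2s\le8(1-s)^2$, and the other case follows from $\psi(1-s)=1-\psi(s)$. So the entrywise rounding $\bar y^b$ satisfies $\|\psi(y^b)-\bar y^b\|_1\le8\pi$.

Call an atom of $\nu$ *clean* if $\pi\le1/32$. For a clean atom,
$$\Big|\sum_a\bar y_a^b-1\Big|\le8\pi+\sqrt\pi<1,$$
so every $\bar y^b$ is a basis vector. The atom thus determines a label and a pair $(i,j)$, and $\|Y-e_i\|+\|Y'-e_j\|=O(\pi)$.

Let $\mathcal G_c$ be the set of clean atoms with label $c$, and let $\mathcal B_c$ contain all other atoms. On unclean atoms, $1\le32\pi$. On clean atoms with another label, $\chi_c^2=O(\pi)$. So Eq. (5) gives $\nu_c(\mathcal B_c)=O(L\eta)$. Using Eq. (5) again,
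$$\int_{\mathcal B_c}\|Y\|^2\mathrm d\nu_c=\int(\|Y\|^2-1)\,\mathrm d\nu_c-\int_{\mathcal G_c}(\|Y\|^2-1)\,\mathrm d\nu_c+\nu_c(\mathcal B_c)=O(L\eta),$$
and likewise for $Y'$.

Let $S_c:=\int_{\mathcal G_c}e_ie_j^\top\,\mathrm d\nu_c$. It has at most $|\mathcal G_c|$ nonzero entries. On $\mathcal G_c$ we have $\|YY'^\top-e_ie_j^\top\|_*=O(\pi)$. On $\mathcal B_c$ we use $\|YY'^\top\|_*\le\|Y\|^2+\|Y'\|^2$. Therefore
$$\Big\|\int YY'^\top\mathrm d\nu_c-S_c\Big\|_*=O(L\eta).\tag{6}$$

**Comparing the two measures.** Integrate the identity
$$YY'^\top=(z-Y)(z'-Y')^\top-zz'^\top+\big(zY'^\top+Yz'^\top\big)$$
against $\nu_c-\mu_c$. We bound the three terms in turn.

- The first vanishes on $\operatorname{supp}\mu$, and its nuclear norm is at most $\|z-Y\|^2+\|z'-Y'\|^2$. By Eq. (5) and positivity, its integral has nuclear norm $O(L\eta)$.
- Let $M$ be the integral of $zz'^\top$. Lemma E.1 gives $\sigma^\top M\tau=O(L\eta)$ for all sign vectors $\sigma,\tau$. By Part 6 of Lemma B.4, $\|M\|_*=O(L\eta)$.
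- Column $j$ of the integral of $zY'^\top$ has $\ell_1$ norm $\max_\sigma\int\chi_c^2\langle\sigma,z\rangle Y_j'\,\mathrm d(\nu-\mu)=O(\sqrt L\,\eta)$. The same holds for the rows of the integral of $Yz'^\top$. So the third term has entrywise norm $O(L^{3/2}\eta)$.

Combining these with Eqs. (4) and (6), we get
$$A=NS_c+G+R,\qquad\|G\|_1=O(NL^{3/2}\eta),\qquad\|R\|_*=O(NL\eta).$$
By assumption $N\eta\le c_1\sqrt L$. For small $c_1$, Lemma E.2 forces $|\mathcal G_c|>\delta L^2$. The sets $\mathcal G_c$ are disjoint, so summing over the labels proves the lemma. ∎

**Corollary E.4.** *Fix $\rho,\gamma>0$. Let $\eta$ be small and $d\ge\eta^{-\gamma}$. There is a uniform measure on finitely many unit vectors in $\mathbb R^d$ such that every positive measure $(\eta,\rho)$-close to it has $\Omega_{\rho,\gamma}(\min\{\sqrt d/\eta,\eta^{-4/3}\})$ atoms.*

*Proof.* We may assume $\gamma\le2/3$. Set $t:=\lceil3/\gamma\rceil$, $\varrho:=\rho/\sqrt{t+6}$, and
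$$\ell:=\Big\lfloor\min\big\{\sqrt{d/(t+6)},\ (c_1/\eta)^{1/3}\big\}\Big\rfloor,\qquad\ell_0:=\Big\lfloor\big(c_1/(\ell^3\eta)\big)^{1/t}\Big\rfloor\ge1 .$$
Then $\ell=\Omega(\eta^{-\gamma/2})$ and $\ell_0=O(\eta^{-\gamma/3})$, so $\ell_0\le\ell$ for small $\eta$.

Divide the hard instance by $\sqrt{t+6}$ and pad it with zeros. Given a close measure, project it onto the coordinates in use and undo the scaling. By Lemma E.3, its number of atoms is at least $\delta\ell_0^t\ell^4\ge\delta2^{-t}c_1\ell/\eta$. ∎

### E.4 Main Lower Bound

**Theorem E.5 (Lower bound in Theorem 3.1).** *Fix $\rho,\gamma>0$. For small $\epsilon$ and $d\ge\epsilon^{-\gamma}$,*
$$m^*(\epsilon,\rho,d)=\Omega_{\rho,\gamma}(\min\{\sqrt d/\epsilon,\epsilon^{-4/3}\}).$$

*Proof.* Let $\mathcal P'$ be a substitute for a standard prefix $\mathcal P$ of length $N$. Put $F:=\mathsf{Den}_{\mathcal P}/N\le e^\rho$ and $F':=\mathsf{Den}_{\mathcal P'}/N$. Let $\mathcal X_\pm$ consist of $N$ tokens with key $0$ and value $\pm e_1$. Then
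$$\mathsf{Attn}(q,\mathcal P,\mathcal X_+)-\mathsf{Attn}(q,\mathcal P,\mathcal X_-)=\frac{2e_1}{1+F(q)},$$
and the same identity holds for $\mathcal P'$ and $F'$. Hence $|(1+F)^{-1}-(1+F')^{-1}|\le\epsilon$. For $\epsilon\le1/(2+2e^\rho)$, this gives
$$|F(q)-F'(q)|\le\eta:=2(1+e^\rho)^2\epsilon\qquad\text{for all }\|q\|\le\rho.\tag{7}$$
Take the keys of $\mathcal P$ from Corollary E.4, with any values. By Eq. (7), the measure $\sum_i(w_i'/N)\delta_{k_i'}$ is $(\eta,\rho)$-close to the key distribution, so the corollary applies. ∎

## F Selection and Signed Weights

*Proof of Proposition 3.2.* **Upper bounds.** For $\|k\|,\|v\|\le1$, let
$$\zeta(k,v):=\Big(\bigoplus_j\sqrt{\rho^j/j!}\;k^{\otimes j}\Big)\otimes(1,v),\qquad\|\zeta(k,v)\|^2\le H:=2e^\rho .$$
Let $f$ be the weighted sum of $\zeta$ over $\mathcal P'$ minus the sum over $\mathcal P$, divided by $N$. Then
$$N\langle f,\zeta(q/\rho,u)\rangle=\Delta\mathsf{Den}(q)+\langle u,\Delta\mathsf{Num}(q)\rangle.$$
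So Eq. (2) holds once $|\langle f,\zeta(k,v)\rangle|\le\theta:=e^{-\rho}\epsilon/4$ for all $k,v$ in the unit ball. The argument after Eq. (2) does not need positive weights in $\mathcal P'$.

By Maurey's sampling argument, some $m$ original tokens of weight $N/m$ give $\|f\|^2\le H/m$. Taking $m=\lceil H^2/\theta^2\rceil$ proves the upper bound in Part 1.

For Part 2, take $m=\lceil H/\theta\rceil$, so that $\|f\|^2\le\theta$. Continue greedily, as in [FK99]. While some $(k,v)$ violates the bound, add that token with the signed weight that makes $f$ orthogonal to $\zeta(k,v)$. Each step lowers $\|f\|^2$ by at least $\theta^2/H$, so there are at most $H/\theta$ steps.

**Lower bounds.** Let $k_i=v_i=e_i$ for $i\in[N]$, with $N$ even. Orthogonal points are also the standard hard case for kernel coresets [PT20].

For Part 1, suppose that a set $T$ of $N/2$ keys is unused. Let $q:=\rho\mathbf 1_T/\sqrt{|T|}$. Then $F'(q)=F'(0)$, whereas $F(q)-F(0)\ge\rho/\sqrt{2N}$. This contradicts Eq. (7) when $N$ is a small constant multiple of $\epsilon^{-2}$.

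For Part 2, suppose that $m+1\le N/2$. Let $V$ be spanned by $\mathbf 1$ and the $m$ virtual values. Some $e_i$ is at distance at least $1/\sqrt2$ from $V$. With $\mathcal X$ empty, the output of $\mathcal P'$ lies in $V$, while
$$\mathsf{Attn}(\rho e_i,\mathcal P,\emptyset)=\frac{\mathbf 1+(e^\rho-1)e_i}{N+e^\rho-1}.$$
The error is $\Omega_\rho(1/N)$, which exceeds $\epsilon$ when $N$ is a small constant multiple of $1/\epsilon$. ∎

## G Gaussian Kernel Density Estimates

**Lemma G.1.** *Suppose that:*

- *$\mu$ is a positive measure of mass $p$ in a ball of radius $R\ge1$.*
- *$\eta>0$.*

*Then some positive measure $\nu$ with at most $\operatorname{poly}(R)(p/\eta)^{4/3}$ atoms satisfies $\|\mathsf K_\mu-\mathsf K_\nu\|_\infty\le\eta$. Its mass is at most $e^2p$, and its atoms lie within distance $1$ of $\operatorname{supp}\mu$.*

*Proof.* If $p\le\eta$, take $\nu=0$. Otherwise, center the ball at $0$. Split $\mu$ into parts $\mu_s$ of mass $p_s$ on the shells $s-1\le\|x\|^2\le s$, for $s=1,\dots,\lceil R^2\rceil$. The measure $e^{-\|x\|^2/2}\mu_s$ has mass $\tilde p_s\le p_se^{-(s-1)/2}$.

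Apply Part 1 of Theorem D.1 to this measure, rescaling the mass by $\tilde p_s$ and space by $\sqrt s$. For $m\ge CR^{32}$, the radius factor in that theorem is at most $1+1/s$. So atoms move by at most $1$ and have norm at most $R_s:=\sqrt s\,(1+1/s)$, where $R_s^2\le s+3$.

Multiply the resulting measure by $e^{\|x\|^2/2}$ to obtain $\nu_s$. Its mass is at most $\tilde p_se^{R_s^2/2}\le e^2p_s$. For every $q$,
$$\begin{aligned}
|\mathsf K_{\mu_s}(q)-\mathsf K_{\nu_s}(q)|&\le C\tilde p_sm^{-3/4}(1+\|q\|R_s)^4e^{\|q\|R_s-\|q\|^2/2}\\
&\le Cp_sm^{-3/4}(1+\|q\|R_s)^4e^{-(\|q\|-R_s)^2/2}\\
&\le Cp_sR^8m^{-3/4}.
\end{aligned}$$
The first step uses Eq. (3), the second completes the square, and the third maximizes over $\|q\|$. Take $m=\lceil CR^{32}(p/\eta)^{4/3}\rceil$ and sum over the shells. ∎

*Proof of Theorem 3.3.* **Proof of Part 1.** The Gaussian kernel has unit-norm features. By sampling, we may therefore replace $\mu$ by $n:=\lceil16/\epsilon^2\rceil$ of its points, at error $\epsilon/4$. The bounded case now follows from Lemma G.1.

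For the general case, let $r:=2+2\sqrt{2\log(36/\epsilon)}$. We partition the points into layers of clusters by ball growing [LS93]. Among the points still available in the current layer, pick a center $x$. Take the least $i\ge0$ such that the ball of radius $(i+1)r$ around $x$ contains at most twice as many available points as the ball of radius $ir$. Then $i\le\log_2n$. Make the inner ball a cluster, postpone the rest of the outer ball to the next layer, and repeat.

Each layer clusters at least half of its points, so there are $J\le1+\log_2n$ layers. Clusters have radius at most $r\log_2n$, and clusters in the same layer are more than $r$ apart.

Apply Lemma G.1 to every cluster with $\eta:=\epsilon/(2J)$. The cluster masses satisfy $\sum p^{4/3}\le1$, so the total number of atoms is $\epsilon^{-4/3}\log^{O(1)}(1/\epsilon)$.

A query is within $r/2$ of at most one cluster in each layer. These clusters contribute error at most $J\eta=\epsilon/2$. All other clusters and their replacements contribute at most $(1+e^2)e^{-(r/2-1)^2/2}\le\epsilon/4$. Together with the sampling error, the total is at most $\epsilon$.

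**Proof of Part 2.** Take $\mu$ from Corollary E.4 with $\rho=1$ and $\eta=e\epsilon$. Suppose that $\|\mathsf K_\mu-\mathsf K_\nu\|_\infty\le\epsilon$. For $\|q\|\le1$, multiply this inequality by $e^{(1+\|q\|^2)/2}\le e$. Since $\mu$ lies on the unit sphere, the positive measure $e^{(1-\|x\|^2)/2}\nu$ is $(e\epsilon,1)$-close to $\mu$. It has the same atoms as $\nu$, so Corollary E.4 gives the bound. ∎
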